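\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{tikz}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\bm{I}}
\newcommand{\e}{\bm{e}}
\newcommand{\Tt}{\widetilde{\bm T}}
\newcommand{\B}{\mathcal B}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\PosSLP}{\textup{PosSLP}}

\begin{document}

\title{Computational Lower Bounds for Colored Brownian Workload Stacks with Two Phases}
\author{Claude}
\date{Autonomous unpublished manuscript}
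\maketitle

\begin{abstract}
We prove lower bounds on the cost of analyzing colored Markov-modulated Brownian motion. They hold with two phases, for every fixed positive volatility and every fixed launch-height law with finite mean. Deciding the recursive stability condition is at least as hard as PosSLP, the sign problem for arithmetic circuits, and so is approximating a stationary probability of a stable stack to within $1/3$. The first bound is sharp: for rational data, phase-type launch heights and any number of phases, stability can be decided in polynomial time with a PosSLP oracle. For stacks built by repeating a fixed group of colors, every binary sequence that a Turing machine prints in real time occurs as the pattern of stable depths. Hence stability at all depths is undecidable, and for one fixed family no Turing machine decides stability of the stack with $C$ colors in time $O(C^{1-\delta})$, for any $\delta>0$. The hard stacks are very close to critical, and their launches skip colors.
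\end{abstract}

\section{Introduction}
\label{sec:intro}

In a preemptive workload stack, a layer of work moves only while nothing lies above it. It therefore sees the random environment only during the periods that the higher layers leave free. Whether it drains depends on which states of the environment those periods favor, and so on the dynamics of everything that can interrupt it.

\citet{VanHoudt2026} resolved this dependence for fluid queues by ordering the layers with colors and removing them one at a time from the top. \citet{BMP2026} did the same for Markov-modulated Brownian motion (MMBM) with random launch heights, and obtained a product-form stationary law from a backward recursion over the $C$ colors. They point out that their stability condition concerns the output of this recursion, and is not stated in terms of the primitive rates. For an uncolored MMBM, one linear system decides stability. It is natural to hope for a comparably simple test in the colored model. When the parameters repeat from color to color, one may also hope to skip most of the recursion, as repeated halving does for finite quasi-birth-and-death processes \citep{YeLi1994}.

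The present paper shows that both hopes meet obstacles in a very small part of the model. The environment is a symmetric two-state chain that ignores the stack. All launch heights have one prescribed law and all layers have one prescribed volatility. Every layer, with at most two exceptions, is a Brownian motion with drift $-1$. What we design is the probability with which each color launches each higher color.

For these stacks, deciding stability is \PosSLP-hard, and so is approximating a stationary probability when stability is guaranteed. A matching upper bound for stability holds in the whole model with rational data and phase-type launch heights. For that class, a polynomial-time stability test exists if and only if \PosSLP{} is solvable in polynomial time. For periodic parameters the lower bounds are unconditional. A stack with $n$ periods can be made stable exactly when the $n$th digit of a prescribed real-time sequence is $1$. Consequently, no algorithm decides from the primitive rates whether all depths are stable. Moreover, the $O(C)$ steps of the recursion cannot be replaced by an algorithm running in time $O(C^{1-\delta})$, even for one fixed family. All of these examples have an effective drift very close to zero.

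The closest earlier lower bounds are those of \citet{EY2009}, who proved \PosSLP-hardness of questions about termination probabilities in hierarchical and recursive Markov chains. They carry over to tree-like quasi-birth-and-death processes \citep{EWY2010}. Those reductions design finite-state components in which probabilities multiply exactly. A suspended Brownian layer, however, stores only a height, which has no influence on its launch rates, and our local dynamics are prescribed and need not be algebraic. Undecidability of stability is known for constrained random walks, whose coordinates serve as the counters of a machine \citep{Gamarnik2002}. Here the machine runs along the backward recursion, and not along sample paths.

We borrow several devices. Multiplication by a second difference of a smooth function is familiar from neural networks \citep{LTR2017}, where reductions from \PosSLP{} also appear \citep{DM2026}. Coding a pushdown store by a point of a Cantor set follows \citet{SS1995}. \citet{BKNPS2019} simulated machines by iterating max-plus maps. \citet{Moosbrugger2026} recently proved that positivity is undecidable for polynomial maps, by running counter machines on the logarithms of the coordinates. We use the same passage to logarithms. Our version simulates Turing machines in real time and tolerates the multiplicative errors that the stack makes at every step.

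Section~\ref{sec:background} recalls the colored model and the complexity notions we need. Section~\ref{sec:model} defines the two-phase stacks, and Section~\ref{sec:recursion} shows how their recursion computes. Section~\ref{sec:computation} gives the consequences, the upper bound and an example, and Section~\ref{sec:conclusion} lists open questions. The longer proofs are in Appendix~\ref{app:proofs}.

\section{Background}
\label{sec:background}

\subsection{Colored Markov-Modulated Brownian Motion}

We follow the notation of \citet{BMP2026}. The state consists of workloads $X_1,\dots,X_C$, an active color $A$, and a phase $J$ in a set $E$ with $p$ elements. While $A=c$ and $J=i$, the coordinate $X_c$ has drift $\mu_i^{(c)}$ and volatility $\sigma_i^{(c)}>0$, lower coordinates are frozen, and higher ones are zero. The phase moves to $j\ne i$ at rate $T^{(c)}_{ij}$, which is called a first-kind transition. At rate $T^{(c,\ell)}_{ij}$, a color $\ell>c$ is launched in phase $j$, at a height with law $F_{ij}^{(c,\ell)}$ on $(0,\infty)$. A layer that reaches zero is removed and the interrupted layer resumes.

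In the \emph{hold-and-jump} convention, the empty stack is a color $0$ with its own transition and launch rates. In the \emph{regulated-base} convention, color $1$ is reflected at zero and never removed. We always assume that launch heights have finite means and that every $\bm T^{(c)}+\sum_{\ell>c}\bm T^{(c,\ell)}$ is an irreducible intensity matrix.

Let $\bm\Delta_\mu^{(c)}$ and $\bm\Delta_\sigma^{(c)}$ be the diagonal drift and volatility matrices, and let $\e$ be a column of ones. The backward recursion is
\begin{gather}
\Tt^{(c)}_{i\bullet}=\bm T^{(c)}_{i\bullet}+\sum_{\ell>c}\sum_{j\in E}T^{(c,\ell)}_{ij}\,\bm e_j^\top\int e^{\bm U_\ell y}F_{ij}^{(c,\ell)}(\mathrm dy),\label{eq:effective}\\
\tfrac12(\bm\Delta_\sigma^{(c)})^2\bm U_c^2+\bm\Delta_\mu^{(c)}\bm U_c+\Tt^{(c)}=\bm0.\label{eq:qme}
\end{gather}
Color $c$ \emph{passes} if $\Tt^{(c)}$ is irreducible and its invariant probability vector $\bm\xi^{(c)}$ gives a negative effective drift
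\[
d_c=\bm\xi^{(c)}\bm\Delta_\mu^{(c)}\e .
\]
The stack is \emph{stable} if colors $C,\dots,1$ pass in turn and, in the hold-and-jump convention, $\Tt^{(0)}$ is irreducible. This is Assumption~2 of \citet{BMP2026}.

We use the following facts from their Lemma~4.1, Proposition~4.2 and Lemma~4.5, whose proofs for color $c$ involve no lower color. If the colors above $c$ pass, then excursions above $c$ end almost surely, and color $c$ observed in its active time is an MMBM with phase intensity matrix $\Tt^{(c)}$. If $c$ also passes, the phase at depletion from height $y$ has transition matrix $e^{\bm U_cy}$, where $\bm U_c$ is an intensity matrix solving \eqref{eq:qme}. That equation then has a second solution $\bm V_c$, with spectrum in the open right half-plane and with $\bm V_c-\bm U_c$ nonsingular. Finally, a stable stack has a stationary probability law, by their Theorems~4.8 and~4.9.

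\subsection{Arithmetic Circuits and Real-Time Sequences}

A straight-line program starts from the constant $1$, and each instruction adds, subtracts or multiplies two earlier values. The problem \PosSLP{} asks whether the last value is positive. It lies in the counting hierarchy, and comparing sums of square roots reduces to it \citep{ABKM2009}. To our knowledge, it is not known to lie in NP. An algorithm that makes polynomially many exact rational operations and comparisons can be run in polynomial time with a \PosSLP{} oracle, by storing numerators and denominators as programs.

All Turing machines below are deterministic and multitape. A binary sequence $(b_n)_{n\ge1}$ is \emph{real-time} if a machine started on blank tapes prints it using a bounded number of steps for each digit \citep{HS1965}. It suffices that the first $n$ digits be printed in $O(n)$ steps. Indeed, the digits can be buffered on a tape with two heads, and such a tape can be simulated without loss of time \citep{FMR1972}. The indicators of the squares and of the powers of two are examples.

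\section{Two-Phase Routing Stacks}
\label{sec:model}

Fix $\sigma>0$ and a law $F$ on $(0,\infty)$ with finite mean. Both are arbitrary, and neither is part of the input to the problems for which we prove lower bounds.

A \emph{routing stack} has $E=\{+,-\}$, volatility $\sigma$ everywhere, and launch-height law $F$ everywhere. Its rates are
\[
\bm Q=\begin{bmatrix}-1&1\\1&-1\end{bmatrix},\qquad
\bm T^{(C)}=\bm Q,\qquad \bm T^{(c)}=\bm Q-\I,\qquad
\bm T^{(c,\ell)}=\diag\big(\lambda_+^{(c,\ell)},\lambda_-^{(c,\ell)}\big)
\]
for $c<C$, where each \emph{routing vector} $\bm\lambda_i^{(c)}=(\lambda_i^{(c,\ell)})_{\ell>c}$ is a rational probability vector. Thus the phase flips at rate $1$ whatever the stack does, and every color below $C$ launches at rate $1$. In the hold-and-jump convention, the empty state always launches color $1$.

Colors are of two types. A \emph{plain} color has drift $-1$ in both phases and a routing vector that does not depend on the phase. A \emph{probe} has drift $+1$ in phase $+$ and $-1$ in phase $-$, and may use two different routing vectors. We allow at most two probes.

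A \emph{periodic family} is a sequence of routing stacks whose $n$th member consists of a bottom group of colors, $n-1$ copies of a middle group, and a top group. Each color launches only into its own group or the next one above. Its type and its routing probabilities, as functions of $\ell-c$, depend only on its position in the bottom, middle or top group. A periodic family thus has a finite description, and its $n$th member has $C=\Theta(n)$ colors.

\section{Backward Recursion and Lower Bounds}
\label{sec:recursion}

We first reduce the recursion over plain colors to a scalar one. We then arrange plain colors in blocks that multiply, and place probes below them to read the result. Figure~\ref{fig:stack} shows the arrangement.

\begin{figure}[htb]
\centering
\begin{tikzpicture}[thick,box/.style={draw,rounded corners,minimum height=8mm,minimum width=14mm,font=\small}]
\node[box] (a) at (0,0) {color $1$};
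\node[box,fill=gray!20] (b) at (2.5,0.65) {probe $2$};
\node[box,fill=gray!20] (c) at (2.5,-0.65) {probe $3$};
\node[box] (d) at (5,0) {$\B_k$};
\node (f) at (6.9,0) {$\cdots$};
\node[box] (g) at (8.8,0) {$\B_1$};
\node[box] (h) at (11,0) {$\B_0$};
\draw[->] (a)--(b); \draw[->] (a)--(c);
\draw[->] (b)--(d); \draw[->] (c)--(d);
\draw[->] (d)--(f); \draw[->] (f)--(g); \draw[->] (g)--(h);
\end{tikzpicture}
\caption{A two-probe stack. Launches go from left to right, and the computation goes from right to left.}
\label{fig:stack}
\end{figure}

\subsection{Scalar form of the recursion}

Let $Y\sim F$, let $B$ be an independent standard Brownian motion, and let $\tau$ be the first zero of $X^\circ(t)=Y-t+\sigma B(t)$. Put
\[
\varphi(s)=1-\E[e^{-s\tau}],\qquad \chi(s)=-\varphi''(s)=\E[\tau^2e^{-s\tau}],\qquad \chi_0=\chi(3)>0.
\]
Since $t^2e^{-2t}$ and $t^3e^{-2t}$ are less than $1$ for $t\ge0$,
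\begin{equation}\label{eq:chi}
\chi_0\le\chi(s)\le1,\qquad |(\log\chi)'(s)|\le1/\chi_0,\qquad 2\le s\le3.
\end{equation}

\begin{lemma}\label{lem:scalar}
Suppose that $c\ge2$ and that colors $c,\dots,C$ are plain. Then they pass, and $\int e^{\bm U_cy}F(\mathrm dy)=\I+\frac12z_c\bm Q$, where
\begin{equation}\label{eq:scalar}
z_c=\varphi\Big(2+\sum_{\ell>c}\lambda^{(c,\ell)}z_\ell\Big)\in(0,1).
\end{equation}
\end{lemma}

\begin{proof}
By backward induction and \eqref{eq:effective}, $\Tt^{(c)}=\frac12s\bm Q$, where $s$ is the argument of $\varphi$ in \eqref{eq:scalar}. This matrix is irreducible, and $d_c=-1$. In active time the level is independent of the phase, so the return matrix is $\E[e^{s\tau\bm Q/2}]=\I+\frac12\E[1-e^{-s\tau}]\bm Q$.
\end{proof}

\subsection{Multiplication by blocks of colors}

A \emph{block} $\B$ is a set of consecutive plain colors with only plain colors above it. Write $\bm z=(z_\ell)_{\ell\in\B}$, and let $\bm u$ be the uniform probability vector on $\B$. A \emph{contrast} on $\B$ is a rational vector $\bm w$ whose entries sum to zero and have modulus at most $1/(4|\B|)$. Its \emph{value} is $\bm w\cdot\bm z$. Adding one or two contrasts to $\bm u$ gives a routing vector that lies entrywise between $\bm u/2$ and $3\bm u/2$.

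A \emph{positive quadratic map} is a map between Euclidean spaces whose coordinates are nonzero quadratic forms with nonnegative integer coefficients.

\begin{proposition}\label{prop:blocks}
Let $\bm x$ be a vector of positive integers, and let $P_1,\dots,P_k$ be positive quadratic maps that can be applied to it in this order. One can construct, in polynomial time and from the top down, blocks $\B_0,\dots,\B_k$ with the following properties.

For $j\ge1$, block $\B_j$ launches only into $\B_{j-1}$. Each $\B_j$ carries a list of contrasts whose values form a positive vector $\bm v^{(j)}$ with $\|\bm v^{(j)}\|_\infty\le4^{-2^j}$. The vector $\bm v^{(0)}$ is a multiple of $\bm x$, and for all coordinates $a,a'$,
\begin{equation}\label{eq:step}
v^{(j)}_a=\eta_j\,\theta_{j,a}\,P_{j,a}(\bm v^{(j-1)}),\qquad
\chi_0\le\theta_{j,a}\le1,\qquad
\Big|\log\frac{\theta_{j,a}}{\theta_{j,a'}}\Big|\le\frac{2\|\bm v^{(j-1)}\|_\infty}{\chi_0}.
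\end{equation}
For $j\ge1$, the constant $\eta_j>0$, the size of $\B_j$ and its contrasts depend only on $P_j$. For $j\ge2$, its routing vectors depend only on $P_{j-1}$ and $P_j$.
\end{proposition}

\begin{proof}
Take $\B_0=\{C-1,C\}$. Then $z_{C-1}=\varphi(2+z_C)>\varphi(2)=z_C$, and the contrasts $x_a(1,-1)/(8\|\bm x\|_\infty)$ have the required values.

Suppose that $\B_{j-1}$ has contrasts $\bm w_a$ with values $v_a$, and put $S=2+\bm u\cdot\bm z$. List the monomials that occur in $P_j$, so that $P_{j,a}(\bm v)=\sum_{m=1}^M\kappa_{a,m}v_{\alpha(m)}v_{\beta(m)}$. For each monomial $v_\alpha v_\beta$, give $\B_j$ four colors, with routing vectors
\[
\bm u,\qquad \bm u+\bm w_\alpha,\qquad \bm u+\bm w_\beta,\qquad \bm u+\bm w_\alpha+\bm w_\beta .
\]
By \eqref{eq:scalar}, the sum of their $z$-values with signs $(-,+,+,-)$ is
\[
-\varphi(S)+\varphi(S+v_\alpha)+\varphi(S+v_\beta)-\varphi(S+v_\alpha+v_\beta)
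=\int_0^{v_\alpha}\!\!\int_0^{v_\beta}\chi(S+s+t)\,\mathrm dt\,\mathrm ds.
\]
Set $\eta_j=1/(16M\max_{a,m}\kappa_{a,m})$. Let the $a$th contrast on $\B_j$ equal $\eta_j\kappa_{a,m}(-1,1,1,-1)$ on the $m$th group of four colors. Its value is $\eta_j\theta_{j,a}P_{j,a}(\bm v)$, where $\theta_{j,a}$ is a weighted average of values of $\chi$. The arguments of $\chi$ lie in $[S,S+2\|\bm v\|_\infty]$. They also lie in $[2,3]$, because the routing vectors are probability vectors. Now \eqref{eq:chi} gives \eqref{eq:step}. The choice of $\eta_j$ gives $\|\bm v^{(j)}\|_\infty\le\|\bm v^{(j-1)}\|_\infty^2$.
\end{proof}

\subsection{Stability and stationary probabilities}

Let $\bm w,\bm w'$ be contrasts on the lowest block, with values $v,v'$. We complete the stack in one of two ways.

In the \emph{one-probe stack}, color $1$ is a probe. It routes into the block by $\bm u+\bm w$ in phase $+$ and by $\bm u+\bm w'$ in phase $-$.

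In the \emph{two-probe stack}, color $1$ is plain and launches the probes $2$ and $3$ with probability $1/2$ each. Both probes route into the block by $\bm u$ in phase $-$. In phase $+$, color $2$ uses $\bm u+\bm w'$ and color $3$ uses $\bm u+\bm w$. The probe that is closer to critical has the longer excursions, so a ratio of two tiny numbers becomes visible in the stationary law.

\begin{lemma}\label{lem:probes}
The following hold under both boundary conventions.
\begin{enumerate}
\item[(i)] The one-probe stack is stable if $v>v'$. It has no stationary probability law if $v<v'$.
\item[(ii)] If $v,v'>0$, the two-probe stack is stable and has a unique stationary law. For a constant $K$ that depends only on $\sigma$ and $F$, this law satisfies
\[
\frac1K\,\frac v{v'}\le\frac{\Prob(X_2>0)}{\Prob(X_2=0)}\le K\,\frac v{v'}.
\]
\end{enumerate}
\end{lemma}

We can now state the two main constructions. They hold under both boundary conventions, and all probabilities are stationary ones.

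\begin{theorem}[Stacks that evaluate arithmetic circuits]\label{thm:finite}
Fix $\sigma$, $F$ and $\varepsilon>0$. From a straight-line program with value $N$, one can construct in polynomial time two routing stacks such that:
\begin{enumerate}
\item[(i)] the first is stable if $N>0$, and has no stationary probability law if $N\le0$;
\item[(ii)] the second is stable, and $|\Prob(X_2>0)-\bm1_{\{N>0\}}|\le\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Periodic stacks that run Turing machines]\label{thm:periodic}
Fix $\sigma$, $F$ and $\varepsilon>0$. For every real-time sequence $(b_n)$ there are two periodic families such that, for every $n\ge1$:
\begin{enumerate}
\item[(i)] the $n$th stack of the first family is stable if $b_n=1$, and has no stationary probability law if $b_n=0$;
\item[(ii)] the $n$th stack of the second family is stable, and $|\Prob(X_2>0)-b_n|\le\varepsilon$.
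\end{enumerate}
Both families can be computed from a machine that prints $(b_n)$ and a bound on its number of steps per digit.
\end{theorem}

By Lemma~\ref{lem:probes}, it suffices to produce two positive values whose ratio is large or small according to the desired answer. For Theorem~\ref{thm:finite}, preliminary squarings make the values so small that \eqref{eq:step} is almost exact, up to a common factor. For Theorem~\ref{thm:periodic}, the first errors cannot be made small in terms of $n$, since the top group is fixed. We therefore code the machine in the logarithms of the values. The errors are then bounded, and we enlarge the scale of the code at every step so that they never affect a symbol that is read. Complete proofs of the lemma and of both theorems are in Appendix~\ref{app:proofs}.

\begin{remark}\label{rem:contraction}
Since $\varphi'\le1/(2e)$ on $[2,\infty)$, recursion \eqref{eq:scalar} is a strict contraction. Every $z_\ell$ in $\B_j$ is within $(2e)^{-j}$ of the solution of $z=\varphi(2+z)$, whatever the routing. The computation takes place in the differences between these numbers, and relies on exact cancellations among routing probabilities. Two phases are the least possible: if $p=1$, then $d_c=\mu^{(c)}$ and stability is read off the drifts.
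\end{remark}

\section{Computational Consequences and an Example}
\label{sec:computation}

Theorem~\ref{thm:periodic} gives lower bounds that rest on no complexity hypothesis.

\begin{corollary}\label{cor:periodic}
Fix $\sigma$, $F$ and a boundary convention.
\begin{enumerate}
\item[(i)] It is undecidable whether all members of a given periodic family are stable.
\item[(ii)] There is a periodic family for which no Turing machine, given $n$ in binary, decides stability of the $n$th stack in time $O(C^{1-\delta})$, for any $\delta>0$.
\item[(iii)] There is a periodic family of stable stacks for which the same lower bound holds for approximating $\Prob(X_2>0)$ to within $1/3$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), let $b_n=1$ if a given machine has not halted after $n$ steps, and $b_n=0$ otherwise.

By the time hierarchy theorem \citep{HS1965,HeS1966}, some binary language is decidable in time $O(2^{k^2})$ on words of length $k$, but not in time $O(2^{k^2-k})$. List the nonempty words by length, and lexicographically within each length. For a word $\omega$ of length $k$, print $2^{k^2}-1$ zeros, and then compute and print its membership bit. The first $n$ digits take $O(n)$ steps, so this sequence is real-time. Apply Theorem~\ref{thm:periodic} with $\varepsilon=1/10$.

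The position of the bit of $\omega$ is at most $2^{k^2+k+1}$, and can be computed in time polynomial in $k$. An algorithm as in (ii) or (iii), with $\delta<1$, would therefore decide the language in time $O(2^{(1-\delta)(k^2+k+1)})=O(2^{k^2-k})$, a contradiction.
\end{proof}

For a single stack, the lower bound of Theorem~\ref{thm:finite}(i) has a matching upper bound, which is not restricted to routing stacks.

\begin{theorem}[Exact complexity of stability]\label{thm:upper}
Consider colored MMBMs with any numbers of phases and colors, rational drifts, volatilities and rates, and phase-type launch heights given by rational representations. Under either boundary convention, deciding stability is equivalent to \PosSLP{} under polynomial-time Turing reductions. Moreover, if the input has length $n$ and all colors above $c$ pass, then either $d_c=0$ or $|d_c|\ge2^{-2^{n^{O(1)}}}$.
\end{theorem}

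The proof is in Appendix~\ref{app:proofs}. Doubly exponentially small drifts do occur, with very simple data.

\begin{example}[Doubly exponential workload]
Apply Proposition~\ref{prop:blocks} to $x=1$ and $k\ge1$ copies of $x\mapsto x^2$. The routing matrices from $\B_1$ to $\B_0$, and from $\B_j$ to $\B_{j-1}$ for $j\ge2$, are
\[
\frac18\begin{bmatrix}4&4\\5&3\\5&3\\6&2\end{bmatrix}
\qquad\text{and}\qquad
\frac1{16}\begin{bmatrix}4&4&4&4\\3&5&5&3\\3&5&5&3\\2&6&6&2\end{bmatrix}.
\]
Add a regulated probe that routes by $(3,5,5,3)/16$ in phase $+$ and uniformly in phase $-$. The stack has $C=4k+3$ colors. It is stable, and $0<-d_1\le4^{-2^k}/4$ by \eqref{eq:drift} below.

Let $(\widehat X,\widehat J)$ be the stationary regulated MMBM that describes color $1$ in active time; its level has exponential tails. With $h$ from \eqref{eq:martingale}, put $Z=\widehat X+h(\widehat J)\ge0$. Then $Z$ is the sum of a drift $d_1t$, the regulator, and a martingale whose quadratic variation is at least $\sigma^2t$. It\^o's formula for $Z^2$ gives $2|d_1|\,\E Z\ge\sigma^2$. Passing to real time reweights the two phases by factors whose ratio is at most $3$, as in the proof of Lemma~\ref{lem:probes}. Since $h\le1$,
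\[
\E X_1\ge\frac13\Big(\frac{\sigma^2}{2|d_1|}-1\Big)\ge\frac{2\sigma^2\,4^{2^k}-1}{3}.
\]
With $\sigma=1$ and $35$ colors, the mean stationary workload exceeds $10^{153}$ for every launch-height law with finite mean.
\end{example}

\section{Concluding Remarks}
\label{sec:conclusion}

The backward recursion can carry out general computation even when it is scalar and contracting. For rational phase-type data, the resulting stability problem is exactly as hard as \PosSLP. For periodic data, stability at all depths is undecidable, and the time needed at depth $C$ is not $O(C^{1-\delta})$ for any $\delta>0$. No choice of volatility or finite-mean launch-height law removes the lower bounds.

Two restrictions remain. First, our stacks are nearly critical. We prove no lower bound for stacks whose effective drifts are bounded away from zero. Second, our launches skip colors, although only a bounded number of them in a periodic family. We do not know whether the lower bounds persist with two phases when color $c$ may launch only color $c+1$.

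\appendix
\section{Proofs of the Lower and Upper Bounds}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:probes}]
Consider a probe that routes into the block by $\bm\lambda_+$ and $\bm\lambda_-$. By \eqref{eq:effective} and Lemma~\ref{lem:scalar}, in active time it leaves phase $\pm$ at rate $r_\pm=1+\frac12\bm\lambda_\pm\cdot\bm z\in[1,3/2]$. Its effective drift is therefore
\begin{equation}\label{eq:drift}
d=\frac{r_--r_+}{r_++r_-}=-\frac{(\bm\lambda_+-\bm\lambda_-)\cdot\bm z}{2(r_++r_-)},\qquad 2\le r_++r_-\le3.
\end{equation}

(i) Here $d_1$ has the sign of $v'-v$, which gives stability if $v>v'$. If $v<v'$, the regulated level tends to infinity in active time. In the hold-and-jump convention, each launch of color $1$ has a probability bounded away from zero of never depleting, and its level then tends to infinity. Higher excursions are finite, so in both cases $X_1(t)\to\infty$ almost surely from every state. Hence there is no stationary probability law.

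(ii) By \eqref{eq:drift}, $-d_2\in[v'/6,v'/4]$ and $-d_3\in[v/6,v/4]$, while $d_1=-1$. So the stack is stable. The state with zero workload and phase $+$ is reached almost surely from every state, so the stationary law is unique. Write $\asymp$ for equality up to positive factors bounded above and below in terms of $\sigma$ and $F$.

Let $(\widehat X,\widehat J)$ describe one of the probes in active time, and let $\widehat\tau$ be its depletion time. Applying the generator shows that
\begin{equation}\label{eq:martingale}
\widehat X(t)+h(\widehat J(t))-d\,t,\qquad\text{where } h(+)=\frac2{r_++r_-}\le1,\quad h(-)=0,
\end{equation}
is a martingale. Its predictable quadratic variation grows at a bounded rate. Start at height $y$ in phase $i$. Stopping at $\widehat\tau\wedge t$ and letting $t\to\infty$ gives $|d|\,\E\widehat\tau\le y+1$. Optional stopping then applies at $\widehat\tau$, so
\[
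|d|\,\E\widehat\tau=y+h(i)-\E h(\widehat J(\widehat\tau)).
\]
This is at least $y$ if $i=+$. After a launch in phase $-$, the level moves as $X^\circ$ until an independent exponential time of rate $r_-$. The bound for phase $+$ then gives
\[
|d|\,\E\widehat\tau\ge\int_0^\infty e^{-3t/2}\,\E[X^\circ(t);\,t<\tau]\,\mathrm dt>0.
\]
Thus $\E\widehat\tau\asymp1/|d|$ after a launch in either phase.

The mean real duration $m_\ell$ of an excursion of a color in the blocks does not depend on the phase. It is finite, since $m_\ell=\E[Y](1+\sum_{\ell'>\ell}\lambda^{(\ell,\ell')}m_{\ell'})$. Let $\bm m$ list these means on the lowest block, and put $\bar m=1+\bm u\cdot\bm m$. By the compensation formula for launches, the mean real duration of an excursion of the probe is
\[
\E\int_0^{\widehat\tau}\big(1+\bm\lambda_{\widehat J(t)}\cdot\bm m\big)\,\mathrm dt,
\]
and the integrand lies in $[\bar m/2,3\bar m/2]$. Each probe is launched in phase $i$ at stationary rate $\frac12\Prob(A=1,J=i)$. Little's formula gives
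\[
\Prob(X_2>0)\asymp\Prob(A=1)\,\frac{\bar m}{v'},\qquad
\Prob(X_3>0)\asymp\Prob(A=1)\,\frac{\bar m}{v}.
\]
In the hold-and-jump convention it also gives $\Prob(A=1)=\E[Y]\,\Prob(A=0)$. Color $2$ never launches color $3$, so $\Prob(X_2=0)=\Prob(A\le1)+\Prob(X_3>0)$. As $\bar m/v\ge1$, it follows that $\Prob(X_2=0)\asymp\Prob(A=1)\bar m/v$, which proves the claim.
\end{proof}

For the next two proofs, fix an integer $R>\max(1,K/\varepsilon)$. By Lemma~\ref{lem:probes}, it suffices to construct contrasts with positive values $v,v'$ such that
\begin{equation}\label{eq:goal}
v/v'\ge R\ \text{ if the answer is }1,\qquad v/v'\le1/R\ \text{ if the answer is }0.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
\emph{Creating a gap.} We use the scaled Newton iteration for the sign function \citep[Ch.~5]{Higham2008}; gap amplification for \PosSLP{} goes back to \citet{EY2010}. The integer $x=2N-1$ is positive exactly when $N>0$, and $1\le|x|\le2^{2^k}$ for some $k$ linear in the length of the program. The map
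\[
x\longmapsto\frac{x^2+M^2}{2Mx}
\]
preserves signs and sends $1\le|x|\le M^2$ into $1\le|x|\le M$. Apply it with $M=2^{2^j}$ for $j=k-1,\dots,0$, keeping numerators and denominators separately. This gives integers $a,b$ such that $a/b\in[1,2]$ if $N>0$, and $a/b\in[-2,-1]$ otherwise.

For a sufficiently large constant $i\ge1$, put $N_1=(3b+a)^{2^i}$ and $N_2=(3b-a)^{2^i}$. These are positive integers. Their ratio $N_1/N_2$ is at least $3R$ if $N>0$, and at most $1/(3R)$ otherwise. A straight-line program of polynomial length $s$ computes both.

\emph{Removing subtraction.} Represent each value $f$ of this program as a difference $f^+-f^-$ of positive integers, and keep an extra coordinate $x_0=1$. Start from the vector $(1,2,1)$, which lists $x_0$ and a pair representing $1$. The sum, difference and product of $f$ and $g$ are represented by
\begin{gather*}
\big(x_0(f^++g^+),\,x_0(f^-+g^-)\big),\qquad
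\big(x_0(f^++g^-),\,x_0(f^-+g^+)\big),\\
\big(f^+g^++f^-g^-,\ f^+g^-+f^-g^+\big).
\end{gather*}
Each instruction is thus a positive quadratic map, which appends a pair and multiplies the old coordinates by $x_0$. By induction, all coordinates after $j$ instructions are at most $\frac124^{2^j}$.

\emph{Controlling the errors.} Apply Proposition~\ref{prop:blocks} to the initial value $1$ and the following maps: $t-1$ copies of $x\mapsto x^2$, then $x\mapsto(x^2,2x^2,x^2)$, and then the $s$ instructions. The first $t$ maps each have a single monomial, so $\bm v^{(t)}$ is an exact multiple of $(1,2,1)$.

Let $\bm x^{(j)}$ be the exact vector after $j$ instructions. Let $\epsilon_j$ be the difference between the largest and the smallest of the numbers $\log(v^{(t+j)}_a/x^{(j)}_a)$. Since the coefficients are nonnegative, \eqref{eq:step} gives
\[
\epsilon_0=0,\qquad \epsilon_{j+1}\le2\epsilon_j+2\cdot4^{-2^t}/\chi_0,\qquad\text{and so}\qquad \epsilon_s\le2^{s+1}4^{-2^t}/\chi_0.
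\]
Taking $t=s+t_0$, with $t_0$ depending only on $\chi_0$, ensures that $e^{\epsilon_s}-1\le4^{-2^s}$. Hence there is $\Lambda>0$ with
\[
\Lambda x^{(s)}_a\le v^{(t+s)}_a\le\Lambda\big(x^{(s)}_a+\tfrac12\big)\qquad\text{for all }a.
\]
For $j=1,2$, half the difference of the two contrasts that represent $N_j$ is again a contrast. Its value lies in $[\Lambda N_j/4,\,3\Lambda N_j/4]$. The two values are positive, and their ratio is within a factor $3$ of $N_1/N_2$. This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:periodic}]
All norms in this proof are maximum norms.

\emph{Coding the machine.} Replace each tape by two pushdown stores, each initially holding only a bottom marker that is never removed. In one step, the machine reads its state and the top symbols and changes state. On each store it pushes a symbol, pops a symbol, or does nothing. After inserting idle steps, we may assume that the state after $\nu n$ steps determines $b_n$, for a fixed integer $\nu$.

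Label states and symbols by integers in $\{1,\dots,g\}$, and put $\beta=8g+1$. Code a store that holds $s_1\cdots s_k$, with $s_1$ on top, by
\[
\sum_{i=1}^ks_i\beta^{1-i}\in[s_1,s_1+\tfrac18].
\]
Let $\bm y(t)\in\R^m$ list the state and the codes of the stores after $t$ steps, followed by a flag $y_m(t)\in\{-1,1\}$. The flag is initially $1$. Afterwards it is a function of the state, chosen so that $y_m(\nu n)=2b_n-1$. The vector $\bm y(0)$ has positive integer entries. Each $\bm y(t)$ is within $1/8$ of a point $\bm a(t)$ of $\mathcal A=\{1,\dots,g\}^{m-1}\times\{-1,1\}$, and this point determines the next move.

The move at $\bm a\in\mathcal A$ is an affine map $f_{\bm a}$; for points that never occur, choose any move. The state and flag coordinates of $f_{\bm a}$ are constant. A store coordinate is $s+y_j/\beta$ for a push of $s$, $\beta(y_j-a_j)$ for a pop, and $y_j$ otherwise. Choose an integer $M$ such that $\|f_{\bm a}(\bm y)\|\le M$ for all $\bm a$ whenever $\|\bm y\|\le g+1$. Define
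\[
\Psi_j(\bm y)=\max_{\bm a\in\mathcal A}\Big\{f_{\bm a,j}(\bm y)-M\max\big(0,\,4\|\bm y-\bm a\|-1\big)\Big\}.
\]
If $\|\bm y-\bm a\|\le1/4$, the term for $\bm a$ has no penalty and every other term has penalty at least $2M$. Hence $\Psi(\bm y)=f_{\bm a}(\bm y)$ there.

\emph{Passing to a polynomial map.} For $q>0$ and $\bm h\in\R^m$, put
\[
\widehat\Psi(q,\bm h)=\big(3\beta q,\ 3\beta q\,\Psi(\bm h/q)\big).
\]
After multiplying out, each coordinate of $\widehat\Psi$ is built from $0,q,h_1,\dots,h_m$ by addition, subtraction and maximum. This expression defines $\widehat\Psi$ on all of $\R^{m+1}$. Replace these three operations by multiplication, division and addition, and replace the inputs by $1,2^q,2^{h_1},\dots,2^{h_m}$. Each coordinate becomes a ratio of nonzero polynomials with nonnegative integer coefficients. Its binary logarithm differs from the original coordinate by a bounded amount, because $0\le\log_2(2^s+2^t)-\max(s,t)\le1$.

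For a positive vector $\bm v=(v_0,v_*,v_1,\dots,v_m)$, write
\[
\Log\bm v=\Big(\log_2\frac{v_*}{v_0},\,\log_2\frac{v_1}{v_0},\dots,\log_2\frac{v_m}{v_0}\Big).
\]
Bring the ratios to a common denominator, take that denominator as coordinate $0$, and homogenize with $v_0$ to a common degree $2^r$, $r\ge1$. We obtain a polynomial map $P$ with nonnegative integer coefficients such that $\Log P(\bm v)-\widehat\Psi(\Log\bm v)$ is bounded on the positive orthant. The map $P$ is a composition of $r$ positive quadratic maps: the first $r-1$ list all monomials of degrees $2,4,\dots,2^{r-1}$, and the last forms $P$.

\emph{Building the stack.} For a positive integer $L$, apply Proposition~\ref{prop:blocks} to
\[
\bm x=\big(1,\,2^L,\,2^{Ly_1(0)},\dots,2^{Ly_m(0)}\big)
\]
and to $\nu n$ repetitions of these $r$ maps. Let the top group consist of $\B_0,\dots,\B_{\nu r}$, and let each further run of $\nu r$ blocks be a middle group. Put $(q_t,\bm h_t)=\Log\bm v^{(rt)}$.

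By \eqref{eq:step}, $\bm v^{(r(t+1))}$ equals $P(\bm v^{(rt)})$ up to a common factor and coordinatewise factors in $[\chi_0^{2^r-1},1]$. So there is a constant $\Gamma$, independent of $t$, $n$ and $L$, with
\begin{equation}\label{eq:pseudo}
\big\|(q_{t+1},\bm h_{t+1})-\widehat\Psi(q_t,\bm h_t)\big\|\le\Gamma.
\end{equation}
Choose $L\ge\max\{8\Gamma(M+1),\,2\log_2R\}$. Since $q_0=L$ and $q_{t+1}\ge3\beta q_t-\Gamma$, induction gives $q_t\ge L(2\beta)^t$.

\emph{Controlling the errors.} Put $\widetilde{\bm y}(t)=\bm h_t/q_t$, so that $\widetilde{\bm y}(0)=\bm y(0)$. We claim that $\|\widetilde{\bm y}(t)-\bm y(t)\|\le1/8$ for all $t$. Suppose that this holds up to time $t$. Then $\widetilde{\bm y}(t)$ is within $1/4$ of $\bm a(t)$, and \eqref{eq:pseudo} gives
\[
\big\|\widetilde{\bm y}(t+1)-f_{\bm a(t)}(\widetilde{\bm y}(t))\big\|\le\frac{\Gamma(M+1)}{q_{t+1}}\le\frac18(2\beta)^{-t-1}.
\]
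This proves the claim at time $t+1$ for the state and the flag.

For a store coordinate $j$, let $k(t)\in[1,t+1]$ be the number of symbols in the store, and put $\epsilon(t)=\beta^{k(t)-1}|\widetilde y_j(t)-y_j(t)|$. A push divides the error by $\beta$ and increases $k$ by one, and a pop does the opposite. The affine move therefore leaves $\epsilon$ unchanged, and
\[
\epsilon(t+1)\le\epsilon(t)+\beta^{t+1}\cdot\tfrac18(2\beta)^{-t-1}=\epsilon(t)+\tfrac18\,2^{-t-1}.
\]
Summing from time $0$ gives $\epsilon(t+1)\le1/8$, which completes the induction.

Finally, let $\bm w$ and $\bm w'$ be the contrasts with indices $m$ and $0$ on the lowest block. They do not depend on $n$, so adding the probes gives periodic families. The number $\log_2(v/v')=q_{\nu n}\widetilde y_m(\nu n)$ has the sign of $2b_n-1$ and modulus at least $7L/8\ge\log_2R$. This proves \eqref{eq:goal}. Every choice is computable from the machine, the constant $R$, and a fixed positive rational lower bound for $\chi_0$.
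\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Hardness is Theorem~\ref{thm:finite}(i) with $\sigma=1$ and $F$ exponential with mean $1$. For the upper bound we follow the usual plan of combining a quadratically convergent iteration with a root-separation bound \citep[see][]{ABKM2009}. Call a quantity \emph{moderate} if its norm is at most $2^{n^{O(1)}}$. The algorithm treats $c=C,\dots,1$ and stops at the first color that fails, so we may assume that all colors above the current one pass.

\emph{A spectral gap.} Suppose that color $c$ passes. Drop its index and put $a_i=\sigma_i^2/2$. Since $\bm U$ is an intensity matrix, the diagonal of \eqref{eq:qme} gives
\[
a_iU_{ii}^2\le|\mu_i||U_{ii}|+|\widetilde T_{ii}|.
\]
Also $|\widetilde T_{ii}|\le|T_{ii}|$. We can therefore compute a moderate integer $\kappa$ that exceeds every $2|U_{ii}|$ and the total rate out of every state of the phase-type representations. The off-diagonal entries of \eqref{eq:qme} then give
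\begin{equation}\label{eq:offdiag}
\widetilde T_{ij}\le(a_i\kappa+|\mu_i|)\,U_{ij},\qquad i\ne j.
\end{equation}
The matrix $\bm K_c=\I+\bm U_c/\kappa$ is stochastic, with diagonal entries at least $1/2$. Let $\rho_c$ be the least entry of $\bm K_c^p$. For a launch height $Y$, we have $\E[e^{\bm U_\ell Y}]=\E[\bm K_\ell^{G}]$, where $G$ counts the points of an independent Poisson process of rate $\kappa$ in $[0,Y]$. The hazard rate of $Y$ is at most $\kappa$, so $\Prob(G\ge p)\ge2^{-p}$. Hence every entry of $\E[e^{\bm U_\ell Y}]$ is at least $2^{-p}\rho_\ell$.

Take phases $i\ne j$. By irreducibility of the primitive phase process, at most $p-1$ first-kind transitions lead from $i$ either to $j$ or to a phase that launches some color $\ell$. In the second case, one further transition of $\Tt^{(c)}$ reaches $j$, with rate at least $2^{-p}\rho_\ell$ times a positive primitive rate. By backward induction, $\Tt^{(c)}$ is therefore irreducible whenever the colors above $c$ pass, also for $c=0$. If $c$ passes, \eqref{eq:offdiag} further gives
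\[
\rho_c\ge2^{-n^{O(1)}}\min\{1,\rho_{c+1},\dots,\rho_C\}.
\]
Since $C\le n$, every $1/\rho_c$ is moderate. By Doeblin's bound, all eigenvalues $\zeta$ of $\bm K_c$ other than the simple eigenvalue $1$ satisfy $|\zeta|^p\le1-\rho_c$. Thus we can compute a rational $\gamma\in(0,1]$, with $1/\gamma$ moderate, such that the $p-1$ nonzero eigenvalues of $\bm U_c$ have real part at most $-2\gamma$.

\emph{Approximating one step.} For a color that passes, let
\[
\bm H=\begin{bmatrix}\bm0&\I\\-2\bm\Delta_\sigma^{-2}\Tt&-2\bm\Delta_\sigma^{-2}\bm\Delta_\mu\end{bmatrix}.
\]
The graphs of $\bm U$ and $\bm V$ are complementary invariant subspaces of $\bm H$, on which it acts as $\bm U$ and $\bm V$. So $\bm H$ has $p-1$ eigenvalues with real part at most $-2\gamma$, and the others have nonnegative real part. Let $\bm\Pi$ be the spectral projection for the first group.

By Cramer's rule, the resolvent of $\bm H$ is moderate at distance at least $\gamma/2$ from the spectrum. Enclose the two groups in rectangles of moderate size whose boundaries keep this distance, and which lie in $\operatorname{Re}z\le-3\gamma/2$ and $\operatorname{Re}z\ge-\gamma/2$ respectively. Suppose that $\|\bm H'-\bm H\|\le\delta$, where $1/\delta$ exceeds a suitable moderate threshold. Then the rectangles enclose the spectrum of $\bm H'$, its resolvent is moderate on their boundaries, and its spectral projection is within a moderate multiple of $\delta$ of $\bm\Pi$.

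Choose a moderate integer $\omega$ with $|z+\gamma|\le\omega/2$ on both rectangles, and put
\[
\psi_k(z)=\bigg(1+\Big(\frac{\omega+\gamma+z}{\omega-\gamma-z}\Big)^{2^k}\bigg)^{-1}.
\]
The squared modulus of the inner fraction is at most $1-8\gamma/(9\omega)$ on the left rectangle, and at least $1+8\gamma/(9\omega)$ on the right one. By Cauchy's formula, $\psi_k(\bm H')$ is within a moderate multiple of $\delta$ of $\bm\Pi$ once $k\ge n^{O(1)}+\log_2\log_2(1/\delta)$. Computing it takes $k$ squarings and two inversions.

To recover $\bm U$, append the column $(\e^\top,\bm0)^\top$ to $\bm\Pi$, and let $\bm Z_1$ and $\bm Z_2$ be the upper and lower halves of the resulting matrix. Its columns lie in the graph of $\bm U$, so $\bm U\bm Z_1=\bm Z_2$. If $\bm\pi$ is the invariant probability vector of $\bm U$, then for every $\bm y\in\R^p$,
\[
\begin{bmatrix}\bm y\\\bm U\bm y\end{bmatrix}
=\bm\Pi\begin{bmatrix}\bm y\\\bm U\bm y\end{bmatrix}
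+(\bm\pi\bm y)\begin{bmatrix}\e\\\bm0\end{bmatrix}.
\]
Thus $\bm Z_1$ has a moderate right inverse. It follows that $\bm U=\bm Z_2\bm Z_1^\top(\bm Z_1\bm Z_1^\top)^{-1}$, and that the inverse in this formula is moderate. For a phase-type law with representation $(\bm\alpha,\bm S)$,
\begin{equation}\label{eq:ph}
\E[e^{\bm UY}]=(\I\otimes\bm\alpha)(\bm U\otimes\I+\I\otimes\bm S)^{-1}(\I\otimes\bm S\e)
\end{equation}
\citep[Example~5.2]{BMP2026}. The inverse here equals $-\int_0^\infty e^{\bm Uy}\otimes e^{\bm Sy}\,\mathrm dy$. Its row-sum norm is at most that of $\bm S^{-1}$, which is moderate.

Each color therefore multiplies the error by a moderate factor, and so do all $C$ colors together. For any fixed polynomial $q$, polynomially many rational operations and comparisons give $\Tt^{(c)}$ to within $2^{-2^{q(n)}}$.

\emph{Deciding the sign.} Let $t_i$ be the principal minor of $-\Tt^{(c)}$ that omits phase $i$. By the Markov chain tree theorem, the $t_i$ are positive and proportional to $\bm\xi^{(c)}$. Hence $s_c=\sum_i\mu_i^{(c)}t_i$ equals $d_c$ times the positive moderate number $\sum_it_i$.

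For $\ell>c$, the matrix $\bm U_\ell$ is the only intensity matrix that solves \eqref{eq:qme}. Indeed, the graph of such a solution is an invariant subspace of $\bm H$ of dimension $p$ with spectrum in the closed left half-plane, and there is only one such subspace. Therefore \eqref{eq:effective}, \eqref{eq:qme} and \eqref{eq:ph} define the singleton $\{s_c\}$ by an existential formula over the reals. Its quantified variables are the entries of the matrices $\bm U_\ell$, of the effective intensity matrices, and of the inverses in \eqref{eq:ph}. The number $k$ of variables, the degrees and the bit sizes of the coefficients are polynomial in $n$.

Eliminating $k$ existential quantifiers from a formula with one free variable, degrees at most $D\ge2$ and integer coefficients of bit size $b$ produces polynomials with coefficients of bit size $bD^{O(k)}$ \citep[Theorem~14.16]{BPR2006}. A number defined by sign conditions on these polynomials as a singleton is a root of one that is not identically zero. Cauchy's root bound now shows that $s_c=0$ or $|s_c|\ge2^{-2^{n^{O(1)}}}$, and the bound on $d_c$ follows. Approximating $s_c$ to within a third of this threshold determines its sign. The whole procedure uses polynomially many rational operations and comparisons, so it runs in polynomial time with a \PosSLP{} oracle.
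\end{proof}

\end{document}
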